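# Flat Minima Take Either Nearly Linearly or Exponentially Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of a minimizer can be measured by the trace of the Hessian, a Schatten norm, a log-determinant, or a smoothed rank. For convex losses in $d$ variables, Zhang et al. showed that $O(d^4/\epsilon^2)$ function values find an approximate minimizer whose trace is within $\epsilon$ of the smallest. We ask which other measures can be minimized over the solution set. For measures $\operatorname{tr}\phi(\nabla^2 f)$ with $\phi\in C^2$, the answer depends only on whether $t\phi(t)$ is convex. If it is, then $d\operatorname{polylog}d$ gradients reach any fixed accuracy per eigenvalue. If it is not, then some fixed accuracy requires $2^{\Omega(d)}$ queries, even when the solution set is known. For the trace, every Schatten exponent $0<p<\infty$, and the regularized log-determinant, we also reach high accuracy with $d\operatorname{polylog}(d/\epsilon)$ gradients or $d^2\operatorname{polylog}(d/\epsilon)$ function values. Up to logarithms, this is the cost of finding an arbitrary minimizer to high accuracy.

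## 1 Introduction

When a loss has many minimizers, one often prefers a flat one, and there are several accepted meanings of "flat." The trace of the Hessian measures the average increase of the loss under small random perturbations [1, 2]. The log-determinant describes the volume of a basin, the quantity behind description-length and Bayesian accounts of flatness [5, 6]. The effective number of parameters [6] is a smoothed rank. All of these have the form

$$S_\phi(x):=\operatorname{tr}\phi\big(\nabla^2f(x)\big),$$

the sum of a scalar function $\phi$ over the Hessian eigenvalues.

Zhang et al. [1] gave a global guarantee for $\phi(t)=t$. On a sufficiently smooth convex function, the two-point zeroth-order method approaches the minimizer of least trace within $O(d^4/\epsilon^2)$ evaluations. Their argument uses a special property of the trace: adding a small multiple of it to $f$ approximates a Gaussian average of $f$, which is convex. The log-determinant is a concave function of the Hessian, and the argument does not apply to it. This raises a question.

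> *For which sharpness measures can the flattest minimizer of a convex function be found efficiently?*

We answer it as follows.

- **A dichotomy.** Let $\phi\in C^2$. If $t\phi(t)$ is convex, then nearly linearly many gradients suffice at any fixed accuracy per eigenvalue. Otherwise exponentially many queries are necessary (Corollary 3.10). Two similar smoothed ranks can fall on opposite sides: for small $\gamma$, the function $t/(t+\gamma)$ is easy and $t^2/(t^2+\gamma^2)$ is hard.

- **Nearly optimal complexity at high accuracy.** If $(t\phi)''>0$, and also for $t^p$ and $\log(t+\gamma)$, we need only $d\operatorname{polylog}(d/\epsilon)$ gradients (Corollaries 3.10 and 3.11). For the trace, this lowers the bound of [1] to $d^2\operatorname{polylog}(d/\epsilon)$ function values. The total number of gradients is within logarithms of the number used to form one finite-difference Hessian.

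**Notation.** We write $\mathcal B$ for the Euclidean unit ball, $\mathcal X^*$ for the set of minimizers of $f$, $f^*$ for the minimum, and $H(x)=\nabla^2f(x)$. Matrices and tensors carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The weighted harmonic mean of positive definite matrices is

$$M\,!_\theta\,N:=\big((1-\theta)M^{-1}+\theta N^{-1}\big)^{-1}.$$

A *gradient query* returns $f(x)$ and $\nabla f(x)$. A *value query* returns $f(x)$.

### 1.1 Related Works

**Flat minima.** Ahn, Jadbabaie and Sra [2] bound the cost of reaching local minima that are stationary for the trace. We use the global notion of [1]. Later work studies the stability of zeroth-order methods [3] and the trace regularization in zeroth-order Langevin dynamics [4]. We know of no earlier classification of sharpness measures by query complexity.

**High-accuracy convex optimization.** Finite differences turn trace regularization into a sum of $d$ convex functions of $d$ variables. Standard cutting-plane methods [9] minimize it with $\widetilde O(d^2)$ gradients. The method of Dong et al. [7] has the same bound here, because every summand depends on all coordinates. Dorn et al. [8] prove the lower bound for ordinary minimization with which we compare.

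**Techniques.** The variational formula for the harmonic mean goes back to Anderson and Duffin [16]. Alvarez, Lasry and Lions [17] use a harmonic-mean bound on Hessians, with convexity in the inverse Hessian, to study convex envelopes in elliptic equations. Proposition 2.1 is a quantitative version of that idea.

Algorithm 1 combines the SVRG estimator [11] with continuous exponential weights [12] and the center-of-gravity method. See [10] for that method with estimated gradients, and [13] for its linearized-gap certificates. Algorithm 2 is a Frank–Wolfe iteration in the Hessian. It resembles the log-det heuristic [14], and its linear rate is analogous to the rate on strongly convex sets [15]. The lower bound ends with a standard hidden-direction argument, as in [18].

## 2 Warm-up: The Inverse Hessian Is Concave on the Solution Set

In this section $f$ is convex, and its first three derivatives are $1$-Lipschitz. Fix $\gamma\in(0,1]$ and put $M(x)=H(x)+\gamma I$.

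**Proposition 2.1.** *Let $\theta\in[0,1]$, $z=(1-\theta)x+\theta y$ and $\Delta=(1-\theta)f(x)+\theta f(y)-f(z)$. Then*

$$M(z)\preceq M(x)\,!_\theta\,M(y)+\frac{4\sqrt\Delta}{\gamma^2}\,I.$$

*In particular, $x\mapsto M(x)^{-1}$ is concave on $\mathcal X^*$ in the semidefinite order.*

Appendix A contains the proof. The following example shows that the harmonic mean is the right bound.

**Example 2.2.** Let $X(x)$ be a smooth, concave, positive definite matrix function on an open convex set. Then

$$\tfrac12y^\top X(x)^{-1}y=\max_w\big\{\langle w,y\rangle-\tfrac12w^\top X(x)w\big\}$$

is jointly convex in $(x,y)$. Its minimizers are the points $(x,0)$, where its Hessian is $0\oplus X(x)^{-1}$.

These two facts suggest viewing sharpness as a function of the inverse Hessian. The function $s\mapsto\phi(1/s)$ is convex exactly when $t\phi(t)$ is convex, which explains our criterion. An algorithm needs more, because it does not know $\mathcal X^*$ and can afford very few Hessians.

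## 3 Complexity for General Sharpness Measures

**Definition 3.1 (Approximate $\phi$-Flat Minima).** A point $\hat x$ is an *$(\epsilon_1,\epsilon_2)$-approximate $\phi$-flat minimum* if

$$f(\hat x)-f^*\le\epsilon_1,\qquad S_\phi(\hat x)-\min_{x\in\mathcal X^*\cap\mathcal B}S_\phi(x)\le\epsilon_2.$$

For $\phi(t)=t$, this agrees with [1] whenever $\mathcal B$ contains a flat minimum.

**Assumption 3.2.** The function $f:\mathbb R^d\to\mathbb R$ is convex and three times differentiable. Each of $\nabla f$, $\nabla^2f$ and $\nabla^3f$ is $1$-Lipschitz, and $\mathcal X^*\cap\mathcal B\ne\emptyset$.

These are the assumptions of [1], with normalized constants and a known radius. Hessian eigenvalues therefore lie in $[0,1]$. An algorithm *finds* a point if it succeeds with probability at least $2/3$ on every such $f$. We count queries only. All proofs for this section are in Appendix B.

### 3.1 Convergence Analysis for Weighted Traces

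Given $0\preceq W\preceq I$ and a small $\lambda>0$, we first minimize

$$\mathcal L_W(x):=f(x)+\frac{\lambda^2}{2d}\operatorname{tr}\big(WH(x)\big).$$

Define the convex functions

$$f_u(x):=\frac{f(x+\lambda u)+f(x-\lambda u)}2,\qquad F:=\frac1d\sum_{i=1}^df_{W^{1/2}e_i}.$$

Taylor's theorem gives $|F-\mathcal L_W|\le\lambda^4/24$. Fix $x^*\in\arg\min_{\mathcal B}F$. We measure progress by the linearized gap

$$q(x):=\langle\nabla F(x),x-x^*\rangle\ge F(x)-F(x^*)\ge0,\qquad x\in\mathcal B.$$

A gradient of $F$ costs $2d$ queries. Algorithm 1 computes only one per phase, and each phase halves a bound $D$ on $q$.

> **Algorithm 1: Weighted-Trace Minimization**
>
> **Input:** $W$ and $\lambda$. Set $J=\lceil\log_2(8\lambda^{-5/2})\rceil$, $A=48000J$, $\eta=A^{-2}$, $w=0$ and $D=4$.
>
> Repeat $J$ times:
>
> 1. Compute $\bar g=\nabla F(w)$. Let $\rho_1$ be the indicator of $\mathcal K=\{x\in\mathcal B:\langle\bar g,w-x\rangle\le2D\}$.
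> 2. For $t=1,\dots,T$, where $T=\lceil dA^4\log(20A^2/D)\rceil$:
>    - Let $x_t$ be the mean of the density proportional to $\rho_t$.
>    - Draw $\xi_t$ uniformly from $\{\pm1\}^d$ and put $u_t=W^{1/2}\xi_t/\sqrt d$.
>    - Compute $g_t=\nabla f_{u_t}(x_t)-\nabla f_{u_t}(w)+\bar g$ and put $v_t=g_t/(AD)$.
>    - Set $\rho_{t+1}(x)=\rho_t(x)\exp\big(\eta\min\{\langle v_t,x_t-x\rangle,1\}\big)$.
> 3. Replace $w$ by a uniformly random element of $x_1,\dots,x_T$, and halve $D$.
>
> **Output:** $w$.

The update preserves log-concavity. It acts as a cut when $v_t$ is large and as exponential weighting when $v_t$ is small. Consequently, gradient norms enter the regret only through a logarithm.

**Lemma 3.3.** *Let $\mathcal K\subseteq\mathcal B$ be a convex body, $0<\eta\le1/40$ and $V\ge1$. For any vectors $v_t$ of norm at most $V$ and any $z\in\mathcal K$, the update in Step 2 satisfies*

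$$\sum_{t=1}^T\min\{\langle v_t,x_t-z\rangle,1\}\le\frac d\eta\log\frac{2V}\eta+2601\,\eta T.$$

Clipping could erase a signal carried by rare, large samples. Here the connection with the Hessian prevents this. The quantity $Q_t:=\langle g_t,x_t-x^*\rangle$ is almost a quadratic polynomial in $\xi_t$. Convexity and the constraint defining $\mathcal K$ bound its negative part, and hypercontractivity then bounds its second moment.

**Lemma 3.4.** *Suppose a phase starts with $q(w)\le D$ and $8\lambda^3\le D/A$. Conditionally on the history before $\xi_t$ is drawn,*

$$\big(\mathbb EQ_t^2\big)^{1/2}\le9\big(q(x_t)+9D\big),\qquad \mathbb E\min\{Q_t/D,A\}\ge\tfrac14\mathbf 1\{q(x_t)>D/2\}-\frac{3300}A.$$

*This remains true if every gradient of $f$ has an error of norm at most $\lambda^3$.*

**Theorem 3.5.** *There is a universal $\lambda_0\in(0,1/2]$ with the following property. For $\lambda\le\lambda_0$ and $\zeta\in(0,1/2]$, run Algorithm 1 independently $\lceil\log_2(1/\zeta)\rceil$ times, and let $y\in\mathcal B$ be the output with the smallest value of $F$. With probability at least $1-\zeta$,*

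$$\mathcal L_W(y)\le\min_{\mathcal B}\mathcal L_W+\lambda^{5/2}.$$

*The cost is $O(d\log^6(1/\lambda)\log(1/\zeta))$ gradient queries, or $O(d)$ times as many value queries.*

### 3.2 Convergence Analysis for Reweighting

We next reduce $S_\phi$ to a short sequence of weighted traces. The reduction needs two inequalities that compare sharpness with its linearization along harmonic means.

**Definition 3.6.** Let $\phi\in C^2[0,1]$ be nondecreasing, let $\gamma,\theta,\alpha\in(0,1]$, and write $\Phi(M)=\operatorname{tr}\phi(M-\gamma I)$. We call $\phi$ *$(\gamma,\theta,\alpha)$-reweightable* if, for all symmetric $M,N$ with spectra in $[\gamma,1+\gamma]$ and for $W=\phi'(M-\gamma I)$,

$$\Phi(M\,!_\theta\,N)-\Phi(M)\le\theta\operatorname{tr}\big(W(N-M)\big),\tag{1}$$

$$\operatorname{tr}\big(W(M\,!_\alpha\,N-M)\big)\le\alpha\big(\Phi(N)-\Phi(M)\big).\tag{2}$$

**Lemma 3.7.**

*(a) Suppose $(t\phi)''\ge a>0$ and $|\phi'|,|\phi''|\le b$ on $[0,1]$. Then $\phi$ is reweightable with $\gamma=a/(2b)$ and $\theta=\alpha=\gamma^4/32$.*

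*(b) For $\gamma\in(0,1]$ and $p>0$, the functions $\log(t+\gamma)$ and $(t+\gamma)^p$ are reweightable with $\alpha=1/(2+\log(2/\gamma))$. One can take $\theta=1$ for the logarithm and $\theta=\min\{1,1/p\}$ for the power.*

> **Algorithm 2: Hessian Reweighting**
>
> **Input:** a $(\gamma,\theta,\alpha)$-reweightable $\phi$, a bound $b\ge\max\{1,\max\phi'\}$, and $\epsilon\in(0,1]$. Set $x_0=0$ and
>
> $$\lambda=\min\Big\{\lambda_0,\gamma^3,\Big(\frac{\theta\alpha\epsilon}{14bd}\Big)^2\Big\},\qquad\kappa=\frac{2bd}{\lambda^2},\qquad K=\Big\lceil\frac{\log(2\kappa/\epsilon)}{\theta\alpha}\Big\rceil.$$
>
> For $k=0,\dots,K-1$:
>
> 1. By finite differences, compute $0\preceq\widehat W\preceq bI$ with $\|\widehat W-\phi'(H(x_k))\|\le b\sqrt\lambda$.
> 2. Obtain $y_k$ from Theorem 3.5 with weight $\widehat W/b$ and $\zeta=1/(3K)$.
> 3. Set $x_{k+1}=(1-\theta)x_k+\theta y_k$.
>
> **Output:** $x_K$.

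**Theorem 3.8.** *Algorithm 2 finds an $(\epsilon,\epsilon)$-approximate $\phi$-flat minimum with*

$$O\Big(\frac d{\theta\alpha}\log^8\frac{2bd}{\gamma\theta\alpha\epsilon}\Big)$$

*gradient queries, or $O(d)$ times as many value queries.*

### 3.3 Lower Bound and Dichotomy

Suppose now that $t\phi(t)$ is not convex. A suitable affine $X(x)$ in Example 2.2 then makes sharpness strictly concave in $\Omega(d)$ directions along the solution set. This leaves room to hide the flattest point while keeping the loss convex.

**Theorem 3.9.** *Let $\phi\in C^2[0,1]$, and suppose $t\phi(t)$ is not convex. There is $c_\phi>0$ such that, for large $d$, finding a $(c_\phi,c_\phi d)$-approximate $\phi$-flat minimum requires $2^{\Omega(d)}$ queries. This holds for randomized algorithms that are given $\mathcal X^*$ and receive all derivatives of $f$ at each query point.*

**Corollary 3.10 (Dichotomy).** *Fix $\phi\in C^2[0,1]$ and let $\epsilon,\delta\in(0,1]$.*

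*(a) If $t\phi(t)$ is convex, then $O_\phi\big(d\,\delta^{-8}\log^8\frac{2d}{\delta\epsilon}\big)$ gradient queries find an $(\epsilon,\delta d)$-approximate $\phi$-flat minimum.*

*(b) If $(t\phi)''>0$ on $[0,1]$, then $O_\phi\big(d\log^8\frac{2d}\epsilon\big)$ gradient queries find an $(\epsilon,\epsilon)$-approximate one.*

*(c) If $t\phi(t)$ is not convex, then the task in (a) requires $2^{\Omega(d)}$ queries whenever $\epsilon,\delta\le c_\phi$.*

**Corollary 3.11 (Schatten Sharpness and Log-Determinant).** *For fixed $p>0$ and $\phi(t)=t^p$, an $(\epsilon,\epsilon)$-approximate $\phi$-flat minimum can be found with $O_p\big(d\log^9\frac{2d}\epsilon\big)$ gradient queries. For $\phi(t)=\log(t+\gamma)$ with $\gamma\in(0,1]$, the bound is $O\big(d\log^9\frac{2d}{\gamma\epsilon}\big)$.*

In both corollaries, $O(d)$ times as many value queries also suffice. In Corollary 3.11, general smoothness constants and radii affect only the logarithms, by rescaling.

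**Remark 3.12 (Optimality).** Dorn et al. [8, Theorem 2.1] consider $1$-smooth positive definite quadratics with minimizer in $\mathcal B$. They show that randomized minimization to accuracy $\epsilon\le1/32$ needs $\frac d{4096}\min\{d,\epsilon^{-1/2}\}$ value queries. These functions satisfy Assumption 3.2, and $2d+1$ values simulate a gradient query on them. Thus, for $\epsilon\le1/(32d^2)$, finding any approximate minimizer costs $\Omega(d^2)$ values or $\Omega(d)$ gradients. Corollaries 3.10(b) and 3.11 match these bounds up to logarithms.

**Remark 3.13 (Computation).** Computing the means in Algorithm 1 needs no queries. Our proof also allows approximate means, which can be obtained by log-concave sampling [19]. We have not optimized constants or logarithmic exponents. The algorithms need far more memory and arithmetic per query than the two-point method of [1].

## 4 Examples

The table lists gradient complexities for fixed $0<\gamma<1/2$. The notation $\widetilde O$ hides powers of $\log(d/\epsilon)$.

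| Measure | $\phi(t)$ | Reason | Queries |
|---|---|---|---|
| Trace | $t$ | $(t\phi)''=2$ | $\widetilde O(d)$ |
| Schatten, $0<p<\infty$ | $t^p$ | Corollary 3.11 | $\widetilde O(d)$ |
| Log-determinant | $\log(t+\gamma)$ | Corollary 3.11 | $\widetilde O(d)$ |
| Effective number of parameters | $t/(t+\gamma)$ | $(t\phi)''=2\gamma^2/(t+\gamma)^3$ | $\widetilde O(d)$ |
| Quadratic smoothed rank | $t^2/(t^2+\gamma^2)$ | $(t\phi)''<0$ for $t>\sqrt3\gamma$ | $2^{\Omega(d)}$ |
| Exponential smoothed rank | $1-e^{-t/\gamma}$ | $(t\phi)''<0$ for $t>2\gamma$ | $2^{\Omega(d)}$ |
| Negative trace (sharpest minimizer) | $-t$ | $(t\phi)''=-2$ | $2^{\Omega(d)}$ |

The family $1-e^{-t/\gamma}$ has a sharp threshold. It is exponentially hard for every $\gamma<1/2$, and Corollary 3.10(b) applies for every $\gamma>1/2$.

## 5 Conclusion

On the solution set of a convex function, the regularized inverse Hessian is concave. As a result, a $C^2$ spectral sharpness measure is tractable exactly when $t\phi(t)$ is convex. For the trace, Schatten sharpness and the log-determinant, selecting the flattest minimizer to high accuracy adds only logarithmic factors to the cost of minimization.

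We have not shown polylogarithmic dependence on $1/\epsilon$ for every $\phi$ whose $(t\phi)''$ is nonnegative but vanishes somewhere. The largest eigenvalue also remains open at high accuracy, since our Schatten bound deteriorates as $p\to\infty$.

## Appendix A: Proofs for Section 2

*Proof of Proposition 2.1.* Put $\bar M=M(x)\,!_\theta\,M(y)$ and fix a unit vector $v$. Let $a=M(x)^{-1}\bar Mv$ and $b=M(y)^{-1}\bar Mv$. Then $\|a\|,\|b\|\le2/\gamma$, and

$$(1-\theta)a+\theta b=v,\qquad(1-\theta)a^\top M(x)a+\theta b^\top M(y)b=v^\top\bar Mv.$$

For $s>0$, convexity gives

$$f(z\pm sv)\le(1-\theta)f(x\pm sa)+\theta f(y\pm sb).$$

Add these two inequalities and apply, at each of $x,y,z$, the Taylor bound

$$|f(x+h)+f(x-h)-2f(x)-h^\top H(x)h|\le\|h\|^4/12.$$

After division by $s^2$, this gives

$$v^\top H(z)v\le(1-\theta)a^\top H(x)a+\theta b^\top H(y)b+\frac{2\Delta}{s^2}+\frac{2s^2}{\gamma^4}.$$

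Now add $\gamma\|v\|^2\le\gamma\big((1-\theta)\|a\|^2+\theta\|b\|^2\big)$ and take the infimum over $s$. For the last assertion, $\Delta=0$ on $\mathcal X^*$, and inversion reverses the semidefinite order. ∎

## Appendix B: Proofs for Section 3

### B.1 Supporting Facts

**Fact B.1** ([19, Section 5]). If $Y$ is a real log-concave random variable with standard deviation $\sigma$, then $\Pr(Y\le\mathbb EY-s\sigma)\ge1/e-s$ for $s\ge0$. Indeed, each side of the mean has probability at least $1/e$, and the density is at most $1/\sigma$.

**Fact B.2** (Bonami; see [20, Chapter 9]). A polynomial $P$ of degree at most two in independent uniform signs satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$. By Hölder's inequality, $\|P\|_{L^2}\le9\|P\|_{L^1}$.

**Fact B.3.** Let $M,N\succ0$, $C=M^{-1/2}NM^{-1/2}$ and $G_s=M^{1/2}C^sM^{1/2}$ for $s\in[0,1]$.

(i) For $p\ge1$, the Lieb–Thirring inequality [21] gives $\operatorname{tr}G_s^p\le\operatorname{tr}(M^pC^{sp})$.

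(ii) With eigenvalues $\mu_i$ in decreasing order, $\prod_{i\le j}\mu_i(G_s)\le\prod_{i\le j}\mu_i(M)^{1-s}\mu_i(N)^s$ for every $j$ [22]. Log-majorization implies weak majorization, so for every $p>0$,

$$\operatorname{tr}G_s^p\le\sum_i\mu_i(M)^{p(1-s)}\mu_i(N)^{ps}\le(1-s)\operatorname{tr}M^p+s\operatorname{tr}N^p.$$

We also use the standard fact that $X\mapsto\operatorname{tr}h(X)$ is convex whenever the scalar function $h$ is convex.

### B.2 Proofs of Lemmas 3.3 and 3.4 and Theorem 3.5

*Proof of Lemma 3.3.* Let $X$ have density proportional to $\rho_t$. The variable $Y=\langle v_t,x_t-X\rangle$ is log-concave. Denote its standard deviation by $\sigma$. We use only $|\mathbb EY|\le\eta\sigma$, so $x_t$ may be an approximate mean. We claim that

$$\frac{\int\rho_{t+1}}{\int\rho_t}=\mathbb Ee^{\eta\min\{Y,1\}}\le1+2600\eta^2.\tag{3}$$

If $\sigma\le50$, the inequality $e^s\le1+s+s^2$ for $s\le1$ bounds the expectation by $1+\eta\mathbb EY+\eta^2\mathbb EY^2\le1+2600\eta^2$.

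If $\sigma>50$, Fact B.1 gives $\Pr(Y\le-4)\ge1/e-\eta-4/50\ge1/4$. The expectation is then at most $\frac34e^\eta+\frac14e^{-4\eta}\le1+5\eta^2$. This proves (3).

Put $\vartheta=\eta/(2V)$. The set $z+\vartheta(\mathcal K-z)$ occupies a fraction $\vartheta^d$ of $\mathcal K$. On this set, each function $\min\{\langle v_t,x_t-\cdot\rangle,1\}$ is within $\eta$ of its value at $z$. Therefore

$$\vartheta^d\exp\Big(\eta\sum_t\min\{\langle v_t,x_t-z\rangle,1\}-\eta^2T\Big)\le\frac{\int\rho_{T+1}}{\int\rho_1}\le e^{2600\eta^2T}.$$

Taking logarithms gives the lemma. ∎

*Proof of Lemma 3.4.* Drop the index $t$ and put $\nu=8\lambda^3\le D/A$. Here $\bar g$ and $g$ denote the computed vectors, including any gradient errors. Define

$$P_u(x)=\nabla f(x)+\frac{\lambda^2}2\nabla^3f(x)[u,u].$$

For $\|u\|\le1$, Taylor's theorem gives

$$\Big|f_u-f-\frac{\lambda^2}2u^\top Hu\Big|\le\frac{\lambda^4}{24},\qquad\|\nabla f_u-P_u\|\le\frac{\lambda^3}6.$$

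The random vector $u$ and a uniformly chosen vector $W^{1/2}e_i$ both have norm at most one and second moment $W/d$. Hence

$$|\mathbb Ef_u-F|\le\frac{\lambda^4}{12},\qquad\|\mathbb EP_u-\nabla F\|\le\frac{\lambda^3}6,\qquad\|\mathbb E\nabla f_u-\nabla F\|\le\frac{\lambda^3}3.\tag{4}$$

*Polynomial approximation.* Set

$$\widetilde Q=\langle P_u(x)-P_u(w)+\mathbb EP_u(w),\,x-x^*\rangle.$$

This is a polynomial of degree at most two in $\xi$. Each of the three terms in $g$ is within $7\lambda^3/6$ of its counterpart here, and $\|x-x^*\|\le2$. Thus

$$|Q-\widetilde Q|\le7\lambda^3\le\nu,\qquad|\mathbb EQ-q(x)|\le\nu.\tag{5}$$

*The negative part.* Let $B_u(a,b)=f_u(a)-f_u(b)-\langle\nabla f_u(b),a-b\rangle\ge0$. Expanding this definition gives

$$\langle\nabla f_u(x)-\nabla f_u(w),x-x^*\rangle=B_u(x^*,x)+B_u(x,w)-B_u(x^*,w)\ge-B_u(x^*,w).$$

Since $x\in\mathcal K$ and $q(w)\ge0$, we also have $\langle\bar g,x-x^*\rangle\ge-2D-2\lambda^3$. The remaining gradient errors contribute at most $4\lambda^3$, so

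$$Q\ge-B_u(x^*,w)-2D-\nu.$$

By (4),

$$\mathbb EB_u(x^*,w)\le F(x^*)-F(w)+q(w)+\nu\le D+\nu.$$

The negative part $Q_-=\max\{-Q,0\}$ therefore satisfies $\mathbb EQ_-\le4D$.

*The second moment.* We have $\mathbb E|Q|=\mathbb EQ+2\mathbb EQ_-\le q(x)+\nu+8D$. Fact B.2 and (5) yield

$$\|Q\|_{L^2}\le9(\mathbb E|Q|+\nu)+\nu\le9(q(x)+9D).$$

*Clipping.* Write $Z=Q/D$ and $m=q(x)/D$. We have shown that

$$\mathbb EZ\ge m-1/A,\qquad\mathbb EZ^2\le162(m^2+81),\qquad\mathbb EZ_-\le4.$$

Every real $y$ satisfies $\min\{y,A\}\ge y-y^2/(4A)$. Hence, if $0<s\le1$ and $sm\le A/81$,

$$\mathbb E\min\{sZ,A\}\ge\frac{sm}2-\frac{3300}A.$$

When $m\le A/81$, take $s=1$ to obtain the claim. Otherwise take $s=A/(81m)$. Since $\min\{Z,A\}\ge\min\{sZ,A\}-Z_-$, we get

$$\mathbb E\min\{Z,A\}\ge\frac A{162}-4-\frac{3300}A\ge\frac14-\frac{3300}A.\qquad∎$$

*Proof of Theorem 3.5.* Every phase starts with $D\ge\lambda^{5/2}/2$, and $A=O(\log(1/\lambda))$. We can therefore choose $\lambda_0$ so that $8\lambda^3\le D/A$ in all phases.

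A minimizer of $f$ lies in $\mathcal B$, so $\|\nabla f_u\|\le3$ on $\mathcal B$ whenever $\|u\|\le1$. It follows that $q(0)\le3$ and $\|g_t\|\le10$.

Condition on the start of a phase with $q(w)\le D$. The set $\mathcal K$ contains $x^*$, because $\langle\bar g,w-x^*\rangle\le D+2\lambda^3\le2D$. It has nonempty interior, because its linear constraint is strict at $w$. Lemma 3.3 with $V=10/D$ gives, for every outcome,

$$\frac1T\sum_t\min\{Q_t/D,A\}\le2602A\eta=\frac{2602}A.$$

Take expectations and apply Lemma 3.4. The new point $w^+$ satisfies

$$\Pr\big(q(w^+)>D/2\big)\le\frac{4(2602+3300)}A\le\frac1{2J}.$$

With probability at least $1/2$, all phases therefore succeed, and the output satisfies $F(w)-F(x^*)\le4\cdot2^{-J}\le\lambda^{5/2}/2$. The best of the independent runs has this property with probability at least $1-\zeta$. Passing from $F$ to $\mathcal L_W$ adds at most $\lambda^4/12\le\lambda^{5/2}/2$.

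A phase costs $2d+4T=O(dJ^5)$ gradient queries, and evaluating $F$ at an output costs $2d$ queries. This gives the stated count. Forward differences compute a gradient within $\lambda^3$ from $d+1$ values, which proves the bound for value queries. ∎

### B.3 Proofs of Lemma 3.7 and Theorem 3.8

*Proof of Lemma 3.7(a).* Integrating $(t^2\phi')'=t(t\phi)''\ge at$ gives $\phi'\ge a/2=b\gamma$. In particular, $\phi$ is increasing and $\gamma\le1$.

On symmetric matrices with spectrum in $[1/(1+\gamma),1/\gamma]$, consider

$$G_1(X)=\Phi(X^{-1}),\qquad G_2(X)=\operatorname{tr}(WX^{-1}).$$

Both have gradient $-MWM$ at $X_0=M^{-1}$. We show that both are $b\gamma^4$-strongly convex and $32b$-smooth in the Frobenius norm.

First, $G_1(X)=\operatorname{tr}g(X)$ with $g(s)=\phi(1/s-\gamma)$. Writing $t=1/s-\gamma$, we find

$$g''(s)=(t+\gamma)^3\big((t\phi)''+\gamma\phi''(t)\big)\in[b\gamma^4,32b].$$

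The claim for $G_1$ follows from the convexity of the trace functions of $g(s)-b\gamma^4s^2/2$ and $16bs^2-g(s)$.

Second, the second derivative of $G_2$ in a symmetric direction $E$ is $2\operatorname{tr}(WX^{-1}EX^{-1}EX^{-1})$. Since $b\gamma I\preceq W\preceq bI$ and $\gamma I\preceq X^{-1}\preceq2I$, it lies between $2b\gamma^4\|E\|_F^2$ and $16b\|E\|_F^2$.

Now put $E=N^{-1}-M^{-1}$ and $\theta=\gamma^4/32$. For $\{i,j\}=\{1,2\}$,

$$G_i(X_0+\theta E)-G_i(X_0)\le\theta\Big(-\operatorname{tr}(MWME)+\frac{b\gamma^4}2\|E\|_F^2\Big)\le\theta\big(G_j(X_0+E)-G_j(X_0)\big).$$

Since $(X_0+\theta E)^{-1}=M\,!_\theta\,N$, the two choices of $(i,j)$ give (1) and (2). ∎

*Proof of Lemma 3.7(b).* Use the notation of Fact B.3, and put $h_s(c)=(1-s+s/c)^{-1}$. Then $M\,!_s\,N=M^{1/2}h_s(C)M^{1/2}$.

For the logarithm and for $p\le1$, the function $\Phi$ is concave, which gives (1) with $\theta=1$. For $p>1$ and $\theta=1/p$, the inequality $h_\theta(c)\le c^\theta$ and Fact B.3(i) give

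$$\Phi(M\,!_\theta\,N)\le\operatorname{tr}G_\theta^p\le\operatorname{tr}(M^{p-1}N)=\Phi(M)+\theta\operatorname{tr}\big(W(N-M)\big).$$

For (2), we first show that

$$h_\alpha(c)-1\le\alpha\log c\qquad\text{for }c\ge\gamma/2.\tag{6}$$

With $u=-\log c$, this is equivalent to $e^u-1-u\ge\alpha u(e^u-1)$. The difference of the two sides vanishes at $0$ together with its first derivative. Its second derivative is $(1-\alpha(2+u))e^u$, which is nonnegative for $u\le\log(2/\gamma)$. This proves (6).

Since $C\succeq(\gamma/2)I$, inequality (6) yields

$$\operatorname{tr}\big(W(M\,!_\alpha\,N-M)\big)\le\alpha\operatorname{tr}\big(M^{1/2}WM^{1/2}\log C\big)=\alpha\,\frac{\mathrm d}{\mathrm ds}\Phi(G_s)\Big|_{s=0}.$$

For the logarithm, this derivative equals $\Phi(N)-\Phi(M)$. For powers, it is at most $\Phi(N)-\Phi(M)$ by Fact B.3(ii). ∎

*Proof of Theorem 3.8.* Finite differences approximate $H(x_k)$ to any prescribed precision with $d+1$ gradients or $O(d^2)$ values. To implement Step 1, symmetrize this estimate, clip its eigenvalues to $[0,1]$, and apply the Lipschitz function $\phi'$.

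With probability at least $2/3$, all calls in Step 2 succeed. Assume that they do. Put $\iota=bd\sqrt\lambda$ and $P=\kappa f+S_\phi$, and fix any $x^\circ\in\mathcal X^*\cap\mathcal B$.

*The penalty absorbs the error in Proposition 2.1.* Let $\Psi$ be either $\Phi$ or a map $N\mapsto\operatorname{tr}(WN)$ with $0\preceq W\preceq bI$. Suppose $N,N'$ have spectra in $[\gamma,1+\gamma]$ and $N'\preceq N+rI$ with $r\ge0$. Then $\Psi(N')\le\Psi(N)+bdr$, where for $\Phi$ we use Weyl's inequality. Moreover, since $\lambda\le\gamma^3$,

$$\sup_{\Delta\ge0}\Big(\frac{4bd\sqrt\Delta}{\gamma^2}-\kappa\Delta\Big)=\frac{2bd\lambda^2}{\gamma^4}\le2\iota.$$

For any $z=(1-s)x+sy$ with $s\in[0,1]$, Proposition 2.1 therefore gives

$$\kappa f(z)+\Psi(M(z))\le\kappa\big((1-s)f(x)+sf(y)\big)+\Psi\big(M(x)\,!_s\,M(y)\big)+2\iota.\tag{7}$$

*One iteration.* Let $W=\phi'(H(x_k))$ and

$$\ell(z)=\kappa f(z)+S_\phi(x_k)+\operatorname{tr}\big(W(M(z)-M(x_k))\big).$$

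Step 2 minimizes $\kappa f+\operatorname{tr}(\widehat WH)$ over $\mathcal B$ to accuracy $\kappa\lambda^{5/2}=2\iota$. Any two Hessians differ by at most $1$ in norm, so replacing $\widehat W$ by $W$ costs at most $\iota$. Thus

$$\ell(y_k)\le\min_{\mathcal B}\ell+3\iota.$$

Combining (7) with (1), and then with (2), gives

$$P(x_{k+1})\le(1-\theta)P(x_k)+\theta\ell(y_k)+2\iota,$$

$$\ell\big((1-\alpha)x_k+\alpha x^\circ\big)\le(1-\alpha)P(x_k)+\alpha P(x^\circ)+2\iota.$$

All these points lie in $\mathcal B$. The three inequalities together imply

$$P(x_{k+1})-P(x^\circ)\le(1-\theta\alpha)\big(P(x_k)-P(x^\circ)\big)+7\iota.$$

*The output.* Initially, $P(0)-P(x^\circ)\le\kappa/2+bd\le\kappa$. By the choice of parameters,

$$P(x_K)-P(x^\circ)\le\kappa e^{-\theta\alpha K}+\frac{7\iota}{\theta\alpha}\le\epsilon.$$

Since $f(x_K)\ge f(x^\circ)$, we obtain $S_\phi(x_K)-S_\phi(x^\circ)\le\epsilon$. Any two values of $S_\phi$ differ by at most $bd$, so also

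$$f(x_K)-f^*\le\frac{\epsilon+bd}\kappa\le\lambda^2\le\epsilon.$$

Finally, let $\Lambda=\log\frac{2bd}{\gamma\theta\alpha\epsilon}$. There are $O(\Lambda/(\theta\alpha))$ iterations, and each costs $O(d\Lambda^7)$ gradients by Theorem 3.5. ∎

### B.4 Proof of Theorem 3.9

Let $k=\lfloor d/3\rfloor$ and $n=2k$. We use variables $z=(x,y)\in\mathbb R^k\times\mathbb R^n$ and make $f$ independent of any remaining coordinates. Constants may depend on $\phi$ but never on $d$.

*A family of matrices.* For large $k$, there is a linear map $Z$ from $\mathbb R^k$ to the symmetric $n\times n$ matrices such that

$$\operatorname{tr}Z(x)=0,\qquad\operatorname{tr}Z(x)^2=n\|x\|^2,\qquad\|Z(x)\|\le20\|x\|.\tag{8}$$

This is a case of the Dvoretzky–Milman phenomenon [23], and we recall the argument.

Take independent $k\times k$ standard Gaussian matrices $G_1,\dots,G_k$, and put $G(x)=\sum_ix_iG_i$. The unit sphere has a $1/6$-net of size at most $13^k$. The norm of the trilinear form $a^\top G(x)b$ is at most twice its largest absolute value on triples from this net. Hence $\|G(x)\|\le10\sqrt k\|x\|$ for all $x$, except with probability $2\cdot13^{3k}e^{-25k/2}=o(1)$.

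The least singular value of a $k^2\times k$ standard Gaussian matrix is at least $k/2$ with probability $1-o(1)$. On this event, $\|G(x)\|_F\ge k\|x\|/2$ for all $x$. So there is a $k$-dimensional space of matrices on which $\|X\|\le20\|X\|_F/\sqrt k$. Parametrize it linearly with $\|X(x)\|_F^2=k\|x\|^2$. Then

$$Z(x)=\begin{pmatrix}0&X(x)\\X(x)^\top&0\end{pmatrix}$$

satisfies (8).

*The Hessians.* The function $(t\phi)''$ is negative on some open subinterval of $(0,1)$, and $\phi'$ cannot vanish identically there. Choose $t_0$ in this interval with $\phi'(t_0)\ne0$. For $g(s)=\phi(t_0/s)$, we have

$$g'(1)\ne0,\qquad h:=-\tfrac12g''(1)=-\tfrac12t_0\,(t\phi)''(t_0)>0.$$

Let $\varsigma$ be the sign of $g'(1)$. Fix a smooth, compactly supported $\beta\ge0$ that vanishes on $(-\infty,1/2]$ and satisfies $\beta(1)>0$ and $|\beta''|\le2$. For a vector $v\in\mathbb R^k$ of norm $0$ or $1$, define

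$$p_v(x)=\frac h{|g'(1)|}\big(\|x\|^2+\varsigma\beta(\langle v,x\rangle)\big),\qquad H_v(x)=t_0\big(I+\sigma Z(x)-\sigma^2p_v(x)I\big)^{-1}.$$

The function $p_v$ is convex. For small $\sigma>0$ and $\|x\|<4$, the matrix $H_v(x)$ is positive definite and its inverse is concave in $x$. By (8), $H_v-t_0I$ and its first four derivatives have norm $O(\sigma)$ on this set.

*The losses.* Fix a smooth convex function $\omega$ on $[0,\infty)$ that vanishes on $[0,1]$, is positive beyond $1$, and has $\omega''=2$ on $[3/2,\infty)$. The function $\omega(\|z\|)$ is convex. Its derivatives of orders two to four are bounded independently of the dimension, and its Hessian is at least $I/2$ for $\|z\|\ge2$.

Fix also a smooth cutoff $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define

$$f_v(z)=\frac{t_0}2\|y\|^2+c\,\omega(\|z\|)+\frac12\chi(\|z\|)\,y^\top\big(H_v(x)-t_0I\big)y,$$

where the last term is zero for $\|z\|\ge3$. The first four derivatives of that term are $O(\sigma)$.

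Choose $c>0$ small, and then $\sigma$ small compared with $c$. Since $t_0<1$, the derivatives of $f_v$ of orders two to four have norm at most $1$. For $\|z\|<2$, the Hessian of $f_v$ is positive semidefinite by Example 2.2. For $\|z\|\ge2$, it is at least $(c/2-O(\sigma))I\succeq0$. Thus $f_v$ is convex. Moreover,

$$f_v(z)\ge c\,\omega(\|z\|)+\frac{t_0}4\|y\|^2.\tag{9}$$

It follows that $\mathcal X^*=\{(x,0):\|x\|\le1\}$ and $f^*=0$ for every $v$. In particular, Assumption 3.2 holds.

*Sharpness on the solution set.* On $\mathcal X^*$, the Hessian is $0\oplus H_v(x)$. Expand $g$ to second order at $1$ and use (8). Uniformly in $x$, $v$ and $d$, as $\sigma\to0$,

$$\begin{aligned}\frac1n\operatorname{tr}\phi(H_v(x))&=g(1)-\sigma^2g'(1)p_v(x)-\sigma^2h\|x\|^2+o(\sigma^2)\\&=g(1)-\sigma^2h\big[(1+\varsigma)\|x\|^2+\beta(\langle v,x\rangle)\big]+o(\sigma^2).\end{aligned}$$

Fix a sufficiently small $\sigma$. Since $1+\varsigma\ge0$, there is $c_1>0$ such that, for every unit vector $v$,

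$$\|x\|\le1,\ \langle v,x\rangle\le\tfrac12\quad\Longrightarrow\quad S_\phi(x,0)-S_\phi(v,0)\ge2c_1d.\tag{10}$$

Choose $0<\varrho\le1/4$ with $\varrho\max|\phi'|<c_1$. By (9), there is $c_\phi\in(0,c_1]$ such that every $\hat z$ with $f_v(\hat z)\le c_\phi$ is within distance $\varrho$ of some $(x',0)\in\mathcal X^*$. The Hessian is $1$-Lipschitz, so the sharpness values at these two points differ by less than $c_1d$. If $\hat z$ is a $(c_\phi,c_\phi d)$-approximate $\phi$-flat minimum, then (10) forces $\langle v,x'\rangle>1/2$. Hence every valid output lies in

$$\mathcal C_v=\{(x,y):\|(x,y)\|\le3,\ \langle v,x\rangle\ge1/4\}.$$

*Counting queries.* The functions $f_v$ and $f_0$ agree in a neighborhood of every point outside $\mathcal C_v$. Fix the random seed of an algorithm that makes $N$ queries, and run it on $f_0$. This determines $N+1$ points, including the output, independently of $v$. If none lies in $\mathcal C_v$, then the run on $f_v$ is identical and fails.

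Now draw $v$ uniformly from the unit sphere. By the spherical cap bound $\Pr(v_1\ge s)\le e^{-ks^2/2}$ with $s=1/12$, each of these points lies in $\mathcal C_v$ with probability at most $e^{-k/288}$. Averaging over the seed gives $2/3\le(N+1)e^{-k/288}$. Therefore $N=2^{\Omega(d)}$. ∎

### B.5 Proofs of Corollaries 3.10 and 3.11

*Proof of Corollary 3.10.* Part (b) follows from Lemma 3.7(a) and Theorem 3.8. Part (c) is Theorem 3.9.

For (a), put $\tilde\phi(t)=\phi(t)+\delta t/2$. Then $(t\tilde\phi)''\ge\delta$, so Lemma 3.7(a) applies with $\gamma=\Theta_\phi(\delta)$ and $\theta\alpha=\Theta_\phi(\delta^8)$. Run Algorithm 2 on $\tilde\phi$ with accuracy $\min\{\epsilon,\delta/2\}$. Since $0\le S_{\tilde\phi}-S_\phi\le\delta d/2$ everywhere, the output is an $(\epsilon,\delta d)$-approximate $\phi$-flat minimum. ∎

*Proof of Corollary 3.11.* For the logarithm, apply Lemma 3.7(b) and Theorem 3.8 with $b=1/\gamma$.

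For powers, there is a constant $C_p\ge1$ such that $0\le(t+\gamma)^p-t^p\le C_p\gamma^{\min\{p,1\}}$ for all $t,\gamma\in[0,1]$. Choose $\gamma$ so that this upper bound equals $\epsilon/(2d)$, and run Algorithm 2 on $(t+\gamma)^p$ with accuracy $\epsilon/2$. The output is an $(\epsilon,\epsilon)$-approximate flat minimum for $t^p$. Here $1/\theta=O_p(1)$, while $1/\alpha$, $\log b$ and $\log(1/\gamma)$ are all $O_p(\log(2d/\epsilon))$. Theorem 3.8 gives the stated bound. ∎
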